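\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\RR{\mathbb{R}}
\newcommand\NN{\mathbb{N}}
\newcommand\EV{\mathcal{E}}
\newcommand\GG{\mathcal{G}}
\newcommand\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cond}{cond}
\newcommand\step[1]{\par\smallskip\noindent\emph{Step #1.}}

\title{Multigrid methods on subdivision surfaces and solids:\\ extraordinary vertices and edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

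\begin{document}
\maketitle

\begin{abstract}
When an elliptic problem is discretized by subdivision functions, the subdivision matrices are the natural grid transfer operators. We determine when the resulting V-cycle with Gauss--Seidel smoothing is optimal on meshes with extraordinary vertices and edges. We treat coercive problems of order $2k$, $k=1,2$, with H\"older continuous principal part, and a class of stable binary $C^1$ schemes that contains those of Catmull--Clark and Loop. On closed surfaces the V-cycle is always optimal. On solids obtained by sweeping such a surface with cubic splines, it is optimal if and only if every subdominant eigenvalue $\lambda$ equals $1/2$. With $J$ levels its contraction number is $1-\Theta(4^{-k\gamma J})$, where $\gamma$ is the largest value of $1-\min\{\omega,1/\omega\}$, $\omega=\log_2(1/\lambda)$; for $k=2$ the upper bound requires $\lambda>1/4$. The lower bound is local and holds for every type of cycle on the same grids. We then construct a cycle with semi-coarsened grids that is optimal on swept solids for all $\lambda$. Finally, we characterize optimality for second order problems on arbitrary closed hexahedral meshes, for schemes with product form along the edges and regular, injective characteristic maps at the vertices.
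\end{abstract}

\section{Introduction}

The Galerkin discretization of an elliptic problem of order $2k$ on a mesh that has been refined $J$ times leads to a linear system
\begin{equation}\label{eq:sys}
A_J\mathbf{x}=\mathbf{b}_J
\end{equation}
with a sparse, symmetric and positive definite matrix. A multigrid method for \eqref{eq:sys} is \emph{optimal} if its contraction number stays away from one as $J\to\infty$ and the work per cycle is proportional to the number of unknowns. Charina, Donatelli, Romani and Turati \cite{CDRT1} identified grid transfer operators on a uniform grid with subdivision steps, and derived the multigrid approximation property from polynomial generation and stability. They treated bivariate anisotropic schemes in \cite{CDRT2}. Both papers work with symbols, so they need translation invariance.

Subdivision owes much of its success, however, to meshes that have no such invariance. A quadrilateral mesh of a general surface has \emph{extraordinary vertices}, where the number of faces is not four, and a hexahedral mesh of a solid has \emph{extraordinary edges}. Subdivision functions on these meshes serve as trial functions for problems of second and fourth order \cite{BHU,COS,JMPR,LMSS}. Subdivision matrices have been used there as grid transfer operators at least since the work of Green, Turkiyyah and Storti \cite{GTS}. We know of no analysis of the convergence rate that takes the extraordinary elements into account.

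The main contribution of this paper is such an analysis. The role of the symbol passes to the subdominant eigenvalue $\lambda$ of the local subdivision matrix, and surfaces and solids behave differently. We prove the following for $k=1,2$, for the standard schemes of Definition~\ref{d:standard}, the coercive forms of Definition~\ref{d:form}, and Gauss--Seidel smoothing.
\begin{itemize}
\item On a closed surface, the V-cycle with one smoothing step is optimal, whatever the valences and the eigenvalues are (Theorem~\ref{t:surface}).
\item Suppose that a solid has an extraordinary edge, along which the scheme is the product of a surface scheme and cubic splines. Then every cycle on the uniformly refined grids needs, in the worst case, at least $c\,4^{k\gamma(\lambda)J}$ sweeps on the finest grid to halve the error (Theorem~\ref{t:lower}). Here
\begin{equation}\label{eq:gamma}
\gamma(\lambda)=1-\min\{\omega,1/\omega\},\qquad \omega=\log_2(1/\lambda).
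\end{equation}
The exponent vanishes only for $\lambda=1/2$. For Catmull--Clark subdivision it is positive for every extraordinary valence.
\item On swept solids, that is, on products of a closed surface and an interval, the V-cycle attains this bound; for $k=2$ we assume $\lambda>1/4$ (Theorem~\ref{t:rate}). A different cycle, which still uses only subdivision matrices and point relaxation, is optimal there for all $\lambda$ (Theorem~\ref{t:cure}).
\item Let $k=1$ and let the trivariate scheme satisfy the regularity assumptions of Definition~\ref{d:tri}. On an arbitrary closed hexahedral mesh, the V-cycle is optimal if and only if $\lambda=1/2$ on all extraordinary edges and the three subdominant eigenvalues agree at each singular vertex (Theorem~\ref{t:hex}).
\end{itemize}

The geometric reason is simple. At an extraordinary vertex of a surface, the cells of level $j$ have size $\lambda^j$ but keep their shape. Along an extraordinary edge they measure $\lambda^j\times\lambda^j\times2^{-j}$ and degenerate. Their aspect ratio gives the rate when $\lambda>1/2$. When $\lambda<1/2$, the slowest errors are spread over many cells and the exponent is smaller than the aspect ratio suggests.

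Our proofs use the framework of subspace corrections \cite{GO1,Xu}. Stable multilevel decompositions for finite elements and for shift-invariant refinable spaces are classical, see Dahmen and Kunoth \cite{DK}. Oswald \cite{Osw} analyzed a preconditioner for nonconforming elements through the subdivision process generated by its prolongations. The usual route to a stable decomposition of $H^k$ requires polynomials of degree $k$. At an extraordinary vertex only linear functions are available in general, and a weighted Poincar\'e inequality replaces the missing degree. Our regularity estimate is a variant of the argument of Reif and Schr\"oder \cite{RS}. It is well known that point smoothers suffer from anisotropy and that semi-coarsening helps \cite{BH,GO2}. The results closest to Theorem~\ref{t:cure} are those of Apel and Sch\"oberl \cite{AS}, who combine semi-coarsening with line smoothing for finite elements graded towards an edge; see also \cite{CNOS}.

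We consider neither essential boundary conditions nor systems of mixed order such as Kirchhoff--Love shells. All constants may depend on the coarsest mesh, and in particular on its valences.

Section~\ref{sec:background} introduces the schemes and the multigrid methods. Section~\ref{sec:bases} contains the estimates for subdivision bases, and Section~\ref{sec:main} the main theorems. In Section~\ref{sec:examples} we apply them to Catmull--Clark and Loop subdivision. Section~\ref{sec:concl} lists the questions that remain.

\section{Background and notation}\label{sec:background}

We describe the subdivision schemes in subsection~\ref{sec:subd} and the multigrid methods in subsection~\ref{sec:mg}. We write $A\lesssim B$ if $A\le CB$ with $C$ independent of $J$ and of the levels, indices and functions involved. If also $B\lesssim A$, we write $A\asymp B$. The polynomials of degree at most $r$ form the space $\Pi_r$.

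\subsection{Subdivision on arbitrary meshes}\label{sec:subd}

Let $K_0$ be a finite mesh of quadrilaterals, or of triangles, on a closed surface $M$. We regard the faces as squares or equilateral triangles of side one, and denote the path metric by $\dist$. Splitting every face into four, $j$ times, gives the mesh $K_j$ with vertex set $I_j$. The set $\EV$ of \emph{extraordinary vertices} consists of the vertices whose valence $n\ge3$ differs from $4$ (from $6$ for triangles). Near such a vertex the mesh is part of a \emph{cone}, the infinite mesh of $n$ regular sectors around an apex. The dilation $x\mapsto2x$ is defined on a cone.

A binary subdivision scheme provides matrices $S_j$ and continuous basic limit functions $\phi_{j\alpha}$, $\alpha\in I_j$, with
\[
\phi_{j-1,\beta}=\sum_{\alpha\in I_j}S_j(\alpha,\beta)\,\phi_{j\alpha}.
\]
Hence the spaces $V_j=\operatorname{span}\{\phi_{j\alpha}:\alpha\in I_j\}$ are nested. We refer to \cite{PRbook} for the general theory.

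\begin{definition}\label{d:standard}
The scheme is \emph{standard} if the following holds for some $R\ge1$.
\begin{itemize}
\item[(S1)] \emph{Locality.} The function $\phi_{j\alpha}$ is supported in the ball of radius $R2^{-j}$ about $\alpha$ and depends only on the mesh in that ball. Moreover, $\sum_\alpha\phi_{j\alpha}=1$, and $\phi_{j\alpha}(x)=\phi_{0,2^j\alpha}(2^jx)$ on cones.
\item[(S2)] \emph{Stability.} If $\sum_\beta c_\beta\phi_{j\beta}$ vanishes on that ball, then $c_\alpha=0$.
\item[(S3)] \emph{Regular meshes.} On the regular planar mesh, the basic limit function belongs to $W^{3,\infty}(\RR^2)$ and the scheme generates $\Pi_2$.
\item[(S4)] \emph{Extraordinary vertices.} On the cone of $e\in\EV$, let $\mathcal N$ be the set of vertices of level $0$ within distance $3R$ of the apex. The local subdivision matrix $S=[S_1(\alpha/2,\beta)]_{\alpha,\beta\in\mathcal N}$ has the simple eigenvalue $1$ and a semisimple double eigenvalue $\lambda=\lambda_e\in(0,1)$. All other eigenvalues have modulus less than $\lambda$. The characteristic map $\psi=\psi_e$ is a homeomorphism of the cone onto $\RR^2$ with nonsingular Jacobian off the apex.
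\end{itemize}
\end{definition}

By (S1) and (S2), $S_j(\alpha,\beta)\ne0$ implies $\dist(\alpha,\beta)\le3R2^{-j}$, so $S$ describes one subdivision step near the apex. On the unit ball about the apex, the components of the \emph{characteristic map} are the limit functions of two independent eigenvectors for $\lambda$. They satisfy
\begin{equation}\label{eq:scaling}
\psi(x/2)=\lambda\,\psi(x),
\end{equation}
and this relation extends $\psi$ to the cone. Note that $V_0$ contains the functions $\pi\circ\psi$, $\pi\in\Pi_1$, on the unit ball.

We use the maps $\psi_e$ as charts near $\EV$, and local isometries (\emph{flat charts}) elsewhere. By (S3) the transition maps are locally of class $W^{3,\infty}$. This defines the Sobolev spaces $H^s(M)$, $0\le s\le2$, with norms $\|\cdot\|_s$. We fix a finite atlas and a compact set in each chart, so that the interiors of these sets cover $M$.

We assume that $K_0$ is fine compared with this atlas: a ball of radius $C2^{-j}$ that meets one of the compact sets lies in a fixed compact part of its chart. Here $C$ depends only on the scheme and the valences, and is large enough for all neighbourhoods used below. A fixed number of initial refinements achieves this; see Remark~\ref{r:coarse}.

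A \emph{swept solid} is a product $M\times Z$ with $Z=[0,L]$, $L\in\NN$. Its extraordinary edges lie on $\EV\times Z$. Let $b$ be the centered cubic B-spline, and let $W_l$ be spanned by those $b_{lm}=b(2^l\cdot-m)|_Z$ that do not vanish identically. We put
\[
X_{il}=V_i\otimes W_l ,
\]
with the basis functions $\phi_{i\alpha}\otimes b_{lm}$. The space of level $j$ is $X_j=X_{jj}$ on a swept solid and $X_j=V_j$ on a surface.

\subsection{Multigrid methods}\label{sec:mg}

Let $k\in\{1,2\}$ and let $\Omega$ be $M$ or $M\times Z$.

\begin{definition}\label{d:form}
A symmetric bilinear form $a$ on $H^k(\Omega)$ is \emph{admissible} if $\|u\|_a^2:=a(u,u)\asymp\|u\|_k^2$, if $a(u,v)=0$ whenever $u$ and $v$ have disjoint supports, and if $a=a_0+a_1$ with
\[
a_0(u,v)=\sum_{\text{charts}}\int A\,D^ku\cdot D^kv,\qquad
|a_1(u,v)|\lesssim\|u\|_{k-\eta}\|v\|_k+\|u\|_k\|v\|_{k-\eta}.
\]
Here $0<\eta\le1$, and in each chart $A$ is a H\"older continuous matrix function supported in the chosen compact set (times $Z$ for solids).
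\end{definition}

Let $A_j$ be the matrix of $a$ in the basis of $X_j$. The grid transfer operator $P_j$ is the subdivision matrix: it is $S_j$ on a surface, and the Kronecker product of $S_j$ with cubic B-spline subdivision on a swept solid. Then $A_{j-1}=P_j^TA_jP_j$.

To \emph{relax} a function $\Phi\in X_J\setminus\{0\}$ means to replace the current error $e$ by $e-a(e,\Phi)\Phi/\|\Phi\|_a^2$. A Gauss--Seidel sweep on level $j$ relaxes the basis functions of $X_j$ in an arbitrary order. An exact correction from a subspace relaxes an $a$-orthogonal basis of that subspace. The \emph{V-cycle} performs $\nu_{\rm pre}$ sweeps on each of the levels $J,\dots,1$, an exact correction from $X_0$, and $\nu_{\rm post}$ sweeps on each of the levels $1,\dots,J$. The number $\nu=\nu_{\rm pre}+\nu_{\rm post}\ge1$ is fixed. All matrices have rows of bounded length, so a cycle costs $O(\dim X_J)$ operations.

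We measure a method with error propagation operator $T$ by
\[
\kappa=\bigl(1-\|T\|_a^2\bigr)^{-1},
\]
and write $\kappa_J$ for the V-cycle. Thus the V-cycle is optimal exactly when $\sup_J\kappa_J<\infty$. The \emph{cost} of a representation $v=\sum c_\Phi\Phi$ is the number $\sum c_\Phi^2\|\Phi\|_a^2$. The next lemma is a form of the abstract theory in \cite{GO1,Xu}.

\begin{lemma}\label{l:abstract}
Let a method relax $\Phi_1,\dots,\Phi_N\in X_J$ in this order, and put $\hat\Phi_n=\Phi_n/\|\Phi_n\|_a$.
\begin{enumerate}
\item[(i)] Suppose that every $v\in X_J$ has a representation by these functions of cost at most $C_0\|v\|_a^2$, and that the matrix $\bigl[\,|a(\hat\Phi_n,\hat\Phi_m)|\,\bigr]$ has spectral norm at most $C_1$. Then $\kappa\le C_0C_1^2$.
\item[(ii)] For every linear functional $\ell$ on $X_J$ and every $v\in X_J$ with $\ell(v)\ne0$,
\[
\kappa\ge\frac{\ell(v)^2}{4\,\|v\|_a^2\,\sum_n\ell(\hat\Phi_n)^2}.
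\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e$ be the initial error and let $x_n\hat\Phi_n$ be the $n$-th correction. By orthogonality, $\|e\|_a^2-\|Te\|_a^2=|x|^2$.

(i) The numbers $r_n=a(e,\hat\Phi_n)$ equal $\sum_{m\le n}a(\hat\Phi_n,\hat\Phi_m)x_m$, so $|r|\le C_1|x|$. Write $e=\sum c_n\hat\Phi_n$ with $|c|^2\le C_0\|e\|_a^2$. Then $\|e\|_a^2=c\cdot r\le C_0^{1/2}C_1\|e\|_a|x|$.

(ii) Choose $e$ with $a(e,\cdot)=\ell$, so that $\|e\|_a\ge|\ell(v)|/\|v\|_a$. We have
\[
|x|^2=\|e\|_a^2-\Bigl\|e-\sum x_n\hat\Phi_n\Bigr\|_a^2\le2\sum x_n\ell(\hat\Phi_n).
\]
Hence $|x|^2\le4\sum\ell(\hat\Phi_n)^2$, and $1/\kappa\le|x|^2/\|e\|_a^2$ gives the claim.
\end{proof}

\begin{remark}\label{r:coarse}
For upper bounds it suffices to estimate $C_0$ and $C_1$ for the list that contains each basis function of the levels $0,\dots,J$ once. Indeed, repeating functions up to $\nu$ times multiplies $C_1$ by at most $\nu$. Replacing the basis of $X_0$ by another fixed list that spans $X_0$ changes both constants by bounded factors. This covers the exact correction from $X_0$. It also covers a V-cycle that continues to coarser meshes, so the assumption that $K_0$ is fine does not restrict our results on the V-cycle.
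\end{remark}

\section{Properties of subdivision bases}\label{sec:bases}

This section supplies the two constants of Lemma~\ref{l:abstract}(i). After local estimates in subsection~\ref{sec:local}, we construct decompositions in subsection~\ref{sec:decomp} and bound the interaction of different levels in subsection~\ref{sec:gram}. The scheme is standard and $a$ is admissible.

\subsection{Local estimates}\label{sec:local}

Put $\omega_e=\log_2(1/\lambda_e)$. Let $\omega_-$ and $\omega_+$ be the minimum and the maximum of $\{1\}\cup\{\omega_e:e\in\EV\}$. We define the \emph{local mesh size}
\begin{equation}\label{eq:h}
h_j(x)=c\,2^{-j}\prod_{e\in\EV}\bigl(2^{-j}+\dist(x,e)\bigr)^{\omega_e-1},\qquad h_{j\alpha}=h_j(\alpha),
\end{equation}
with $c>0$ so small that $h_j\le1$ for all $j$. At each point, all factors of the product but one are comparable to $1$. Hence $h_j(x)\asymp h_j(x')\asymp h_{j+1}(x')$ if $\dist(x,x')\lesssim2^{-j}$, and, with $\theta=2^{-\omega_-}<1$,
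\begin{equation}\label{eq:hprop}
h_j(x)\lesssim\theta^{j-i}h_i(x)\quad(i\le j),\qquad 2^{-j\omega_+}\lesssim h_j(x)\lesssim2^{-j\omega_-}.
\end{equation}
Let $B_{j\alpha}$ be the ball of radius $5R2^{-j}$ about $\alpha$. Unless stated otherwise, derivatives and integrals are taken in the charts of the atlas.

\begin{lemma}\label{l:local}
There is $p\in(1,2)$ such that the following holds with $h=h_{j\alpha}$.
\begin{enumerate}
\item[(i)] In a chart, $B_{j\alpha}$ is contained in a Euclidean disk $\Delta_{j\alpha}$ of radius $\asymp h$, and all points of this disk satisfy $\dist(\cdot,\alpha)\lesssim2^{-j}$.
\item[(ii)] There are linear functionals $q_{j\alpha}$ with $q_{j\alpha}(\phi_{j\beta})=\delta_{\alpha\beta}$ and $|q_{j\alpha}(u)|\lesssim h^{-1}\|u\|_{L^2(B)}$, where $B$ is the ball of radius $R2^{-j}$ about $\alpha$.
\item[(iii)] $\|D^r\phi_{j\alpha}\|_{L^p}\lesssim h^{2/p-r}$ for $r\le3$. Moreover, $\|\phi_{j\alpha}\|_{L^\infty}\lesssim1$ and $\|D^r\phi_{j\alpha}\|_0\asymp h^{1-r}$ for $r\le2$.
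\end{enumerate}
\end{lemma}

\begin{proof}
Fix a large integer $m_0$ and call $\alpha\in I_j$ \emph{central} if $\dist(\alpha,\EV)\le2^{m_0-j}$. We treat the other vertices first.

\step{1} If $\alpha$ is not central, only regular basis functions of the levels $j-1$ and $j$ meet $B_{j\alpha}$. By (S2) and finite dimensionality, the regular mesh has a dual functional that is bounded on $L^2(B)$; we translate and dilate it. So in flat coordinates (i), (ii) and $|D^r\phi_{j\alpha}|\lesssim h^{-r}$, $r\le3$, hold with $2^{-j}$ in place of $h$. This settles the flat charts.

In the chart $\psi=\psi_e$, let $2^{-n-1}<\dist(\alpha,e)\le2^{-n}$. Then $j-n>m_0$ and $h\asymp\lambda^n2^{n-j}$. The ball $2^nB_{j\alpha}$ lies well inside the ring
\[
Y=\{x:1/4\le\dist(x,e)\le2\}.
\]
Near $Y$ the map $\psi$ is a $W^{3,\infty}$ diffeomorphism, and $\psi(x)=\lambda^n\psi(2^nx)$. The chain rule transfers the flat estimates to the chart $\psi$, with $2^{-j}$ replaced by $\lambda^n2^{n-j}$.

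\step{2} If $\alpha$ is central, then $h\asymp\lambda^j$. By \eqref{eq:scaling}, a dilation of the chart by $\lambda^{-j}$ leaves finitely many cases, all on level $0$. This gives (i) and, by (S2), also (ii).

It remains to show that $f\circ\psi^{-1}\in W^{3,p}$ near the origin for every $f\in V_0$. Let $\mathbf c$ be the coefficients of $f$ on $\mathcal N$. Choose $\mu<\lambda$ larger than the moduli of all eigenvalues of $S$ other than $1$ and $\lambda$. On the unit ball, $f(2^{-n}\cdot)$ has the coefficients $S^n\mathbf c$. Hence $f=\pi\circ\psi+g$ with $\pi\in\Pi_1$, where $g(2^{-n}\cdot)$ has coefficients $O(\mu^n)$. On the set $\lambda^n\psi(Y)$, of area $\asymp\lambda^{2n}$, we obtain
\[
|D^r(g\circ\psi^{-1})|\lesssim\mu^n\lambda^{-rn},\qquad r\le3 .
\]
These derivatives are in $L^p$ if $(\mu\lambda^{-3})^p\lambda^2<1$. This holds for $p=1$, and so for some $p\in(1,2)$. A point of the plane is removable for Sobolev functions, which proves the $L^p$ bounds.

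The other upper bounds in (iii) follow from the scaled embeddings of $W^{3,p}$ into $L^\infty$ and $H^2$. By (ii), $\|\phi_{j\alpha}\|_0\gtrsim h$. Friedrichs' inequality on $\Delta_{j\alpha}$ gives the remaining lower bounds.
\end{proof}

\subsection{Stable decompositions}\label{sec:decomp}

We need the following classical estimate, valid in any dimension.

\begin{lemma}\label{l:flat}
For $j\ge0$, let $\mathcal B_j$ be a family of Euclidean balls of radius $\asymp2^{-j}$ with bounded overlap. Then, for $u\in H^k$ on the whole space,
\[
\sum_{j\ge0}4^{kj}\sum_{B\in\mathcal B_j}\inf_{\pi\in\Pi_k}\|u-\pi\|_{L^2(B)}^2\lesssim\|u\|_k^2 .
\]
\end{lemma}

\begin{proof}
Split $u$ at the frequency $|\xi|=2^j$ and apply the Bramble--Hilbert lemma to the low frequency part. The inner sum is then $\lesssim\int|\hat u|^2\min\{1,|2^{-j}\xi|^{2k+2}\}\,d\xi$. Finally, $\sum_j4^{kj}\min\{1,|2^{-j}\xi|^{2k+2}\}\lesssim|\xi|^{2k}$.
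\end{proof}

For a function $u$ on $M$, let $q_j=(q_{j\alpha}(u))_{\alpha\in I_j}$, $d_0=q_0$ and $d_j=q_j-S_jq_{j-1}$. Telescoping shows that
\begin{equation}\label{eq:telescope}
u=\sum_{j=0}^J\sum_{\alpha\in I_j}d_{j\alpha}\,\phi_{j\alpha}\qquad\text{for }u\in V_J .
\end{equation}

\begin{proposition}\label{p:decomp}
For $u\in H^k(M)$ we have $\sum_{j\ge0}\sum_{\alpha\in I_j}h_{j\alpha}^{2-2k}d_{j\alpha}^2\lesssim\|u\|_k^2$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:local}, $|d_{j\alpha}|\lesssim h_{j\alpha}^{-1}\|u\|_{L^2(B_{j\alpha})}$. So any fixed finite number of terms can be ignored. For $j\ge1$ the functional $d_{j\alpha}$ vanishes on $V_{j-1}$. It therefore suffices to bound the sum of
\[
\eps_{j\alpha}=h_{j\alpha}^{-2k}\inf_{g\in V_{j-1}}\|u-g\|_{L^2(B_{j\alpha})}^2 .
\]
If $\alpha$ is not central, $V_{j-1}$ contains on $B_{j\alpha}$ the quadratic polynomials in flat coordinates, by (S3). Fix a large $n_0$. The vertices with $\dist(\alpha,\EV)>2^{-n_0}$ are then handled by Lemma~\ref{l:flat}, applied to cut-offs of $u$ in finitely many flat charts. For the other vertices we fix $e\in\EV$, write $\tilde u=u\circ\psi^{-1}$, and proceed in two steps.

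\step{1} Fix $n\ge n_0$ and consider all $j$ and all non-central $\alpha\in I_j$ with $2^{-n-1}<\dist(\alpha,e)\le2^{-n}$. For $\pi\in\Pi_{k-1}$ put $u_n=(u-\pi\circ\psi)(2^{-n}\cdot)$. Since $\pi\circ\psi$ belongs locally to $V_{j-1}$,
\[
\eps_{j\alpha}\lesssim\lambda^{n(2-2k)}\,4^{k(j-n)}\inf_{\pi'\in\Pi_2}\|u_n-\pi'\|^2_{L^2(2^nB_{j\alpha})},
\]
where $\pi'$ and the norm refer to flat coordinates. Let $Y'$ be a fixed relatively compact neighbourhood of $Y$ in the punctured cone. By Lemma~\ref{l:flat}, localized as before, these terms add up to $\lesssim\lambda^{n(2-2k)}\|u_n\|^2_{H^k(Y')}$.

Let $\mathcal A$ be a Euclidean annulus about the origin that contains $\psi(Y')$. We change variables by $\psi$ and choose $\pi$ by the Bramble--Hilbert lemma on $\mathcal A$. The bound becomes $\int_{\lambda^n\mathcal A}|D^k\tilde u|^2$. The annuli $\lambda^n\mathcal A$ have bounded overlap, so we can sum over $n$.

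\step{2} Each level $j$ has boundedly many central vertices. For them $h_{j\alpha}\asymp\lambda^j$, and $\psi(B_{j\alpha})$ lies in the disk $|y|<r_j:=C\lambda^j$. On the unit disk, the inequalities of Sobolev--Poincar\'e and H\"older give
\[
\inf_{\pi\in\Pi_{k-1}}\|w-\pi\|_{L^2}\lesssim\|D^kw\|_{L^{6/5}}\le\bigl\||y|^{-1/2}\bigr\|_{L^3}\,\bigl\||y|^{1/2}D^kw\bigr\|_{L^2},
\]
and the $L^3$ norm is finite. Scaling yields
\[
\eps_{j\alpha}\lesssim\int_{|y|<r_j}\frac{|y|}{r_j}\,|D^k\tilde u|^2\,dy .
\]
The sum of $|y|/r_j$ over all $j$ with $r_j>|y|$ is at most $1/(1-\lambda)$. This completes the proof.
\end{proof}

For solids we need a decomposition that avoids, as far as possible, the functions wider than a given length.

\begin{proposition}\label{p:trunc}
For every $s>0$ there is a linear map $u\mapsto(c_{i\alpha})$ on $V_J$ such that $u=\sum_{i=0}^J\sum_\alpha c_{i\alpha}\phi_{i\alpha}$, such that $c_{i\alpha}=0$ if $i<J$ and $h_{i\alpha}>s$, and such that, uniformly in $s$,
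\[
\sum_{i,\alpha}c_{i\alpha}^2\,h_{i\alpha}^2\bigl(h_{i\alpha}^{-2k}+s^{-2k}\bigr)\lesssim\|u\|_k^2+s^{-2k}\|u\|_0^2 .
\]
\end{proposition}

\begin{proof}
Choose $C\ge1$ with $C^{-1}\le h_{i\alpha}/h_{i-1,\beta}\le C$ whenever $S_i(\alpha,\beta)\ne0$. Let $\bar q_i$ be the vector $q_i$ with the entries for which $h_{i\alpha}>s/C$ replaced by zero. Put $\bar d_0=\bar q_0$ and $\bar d_i=\bar q_i-S_i\bar q_{i-1}$, and define
\[
c_i=\bar d_i\quad(i<J),\qquad c_J=\bar d_J+(q_J-\bar q_J).
\]
These coefficients represent $u$, by telescoping.

If $h_{i\alpha}>s$, then $\bar d_{i\alpha}=0$. If $h_{i\alpha}\le s/C^2$, then $\bar d_{i\alpha}=d_{i\alpha}$, and Proposition~\ref{p:decomp} bounds these terms. Otherwise $h_{i\alpha}\asymp s$ and $h_{i\alpha}|\bar d_{i\alpha}|\lesssim\|u\|_{L^2(B_{i\alpha})}$. By \eqref{eq:hprop}, the balls of all levels with $h_{i\alpha}\asymp s$ have bounded overlap, so these terms contribute $\lesssim s^{-2k}\|u\|_0^2$. The same bound holds for $q_J-\bar q_J$, whose nonzero entries have $h_{J\alpha}>s/C$.
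\end{proof}

\subsection{Interaction between levels}\label{sec:gram}

To a product $\Phi=\phi_{i\alpha}\otimes b_{lm}$ we assign the lengths
\[
h=h_{i\alpha},\qquad s=2^{-l},\qquad t=\min\{h,s\}.
\]
Lemma~\ref{l:local} gives
\begin{equation}\label{eq:energy}
\|\Phi\|_0^2\asymp h^2s,\qquad\|\Phi\|_a^2\asymp h^2s\,t^{-2k}.
\end{equation}
The \emph{box} of $\Phi$ is the product of $\supp b_{lm}$ with the ball of radius $C2^{-i}$ about $\alpha$, where $C$ is so large that this ball contains $\Delta_{i\alpha}$ for every chart. Primes refer to a second product $\Phi'$. On a surface we delete the variable $z\in Z$ and put $s=1$, $t=h$.

\begin{proposition}\label{p:gram}
Let $\GG_0,\GG_1,\dots$ be finite sets of products and let $0<\vartheta<1$. Assume the following for all $n\le n'$.
\begin{enumerate}
\item[(a)] Within $\GG_n$ the lengths $s$ are comparable to each other, and $t\lesssim\vartheta^n$.
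\item[(b)] The box of each $\Phi'\in\GG_{n'}$ meets the boxes of boundedly many $\Phi\in\GG_n$.
\item[(c)] If these two boxes meet, then $h'\lesssim h$, $s'\lesssim s$ and $t'\lesssim\vartheta^{n'-n}t$.
\end{enumerate}
Then the matrix $\bigl[\,|a(\hat\Phi,\hat\Phi')|\,\bigr]$, indexed by $\bigcup_n\GG_n$, has spectral norm $\lesssim1$.
\end{proposition}

\begin{proof}
The first two steps treat $a_0$ and the third treats $a_1$. Let $\eps>0$ be at most $1/2$, at most $2-2/p$, and at most the H\"older exponent of $A$. By (b), the boxes within one set have bounded overlap.

\step{1} We show that, for $\Phi\in\GG_n$ and $n'\ge n$,
\begin{equation}\label{eq:row}
\sum_{\Phi'\in\GG_{n'}}a_0(\Phi,\hat\Phi')^2\lesssim\vartheta^{2\eps(n'-n)}\|\Phi\|_a^2 .
\end{equation}
In chart coordinates $(y,z)$, $a_0(\Phi,\hat\Phi')$ is a sum of boundedly many integrals $\int F\,D^\tau\hat\Phi'$ with $|\tau|=k$. Here $F=A(y,z)f(y)g(z)$, where $A$ now denotes a matrix entry, $g=b_{lm}^{(r)}$, and $f$ is a derivative of $\phi_{i\alpha}$ of order $k-r$. By Lemma~\ref{l:local},
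\begin{equation}\label{eq:fg}
\bigl(\|f\|_{L^2}+h^{2-2/p}\|\nabla f\|_{L^p}\bigr)^2s^{1-2r}\lesssim\|\Phi\|_a^2 .
\end{equation}
Only those $\Phi'$ matter whose support meets that of $\Phi$. This support lies in $\Delta'\times Z'$, where $\Delta'$ is the disk of Lemma~\ref{l:local} and $Z'$ is the support of the spline factor. Note that
\begin{equation}\label{eq:gain}
\frac{t'}{h'}\Bigl(\frac{h'}{h}\Bigr)^\eps\le\Bigl(\frac{t'}{t}\Bigr)^\eps,\qquad
\frac{t'}{s'}\Bigl(\frac{s'}{s}\Bigr)^\eps\le\Bigl(\frac{t'}{t}\Bigr)^\eps .
\end{equation}

Suppose that $D^\tau$ contains no $z$-derivative. Then $\|D^\tau\hat\Phi'\|_0\lesssim t'/h'$, and $D^\tau\hat\Phi'$ has mean zero in $y$ for each $z$. So we may subtract any function of $z$ from $F$. For fixed $z$, the Sobolev--Poincar\'e inequality gives
\[
\inf_{c\in\RR}\|Af-c\|_{L^2(\Delta')}\lesssim(h'/h)^\eps\bigl(\|f\|_{L^2(\Delta')}+h^{2-2/p}\|\nabla f\|_{L^p(\Delta')}\bigr).
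\]
The disks $\Delta'$ with $z\in Z'$ have bounded overlap. Since $p\le2$, the squares of the last bracket therefore add up to at most a constant times the squared bracket in \eqref{eq:fg}. We integrate against $g^2$, use $\int g^2\lesssim s^{1-2r}$, and obtain \eqref{eq:row} for these integrals from \eqref{eq:gain} and (c).

Suppose now that $D^\tau$ contains a $z$-derivative. Then $\|D^\tau\hat\Phi'\|_0\lesssim t'/s'$. If $Z'$ contains no endpoint of $Z$, then $D^\tau\hat\Phi'$ has mean zero in $z$. We may replace $F$ by $F(y,z)-F(y,z')$ with a fixed $z'\in Z'$, and this difference is $\lesssim(s'/s)^\eps s^{-r}|f(y)|$. All intervals $Z'$ lie in one interval of length $\lesssim s$, so \eqref{eq:fg} and \eqref{eq:gain} again give \eqref{eq:row}.

By (a), the remaining $Z'$ lie in two intervals of length $\lesssim s'$. Here we use $|F|\lesssim s^{-r}|f|$. Compared with \eqref{eq:fg}, the short range of integration gains the factor $s'/s\lesssim(s'/s)^{2\eps}$, which suffices by \eqref{eq:gain}.

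\step{2} Suppose that the rows of a matrix have Euclidean norm at most $\delta$ and its columns have at most $C$ nonzero entries. By the Cauchy--Schwarz inequality, the matrix of its moduli has norm at most $C^{1/2}\delta$. By (b) and \eqref{eq:row}, the block $\GG_n\times\GG_{n'}$ of $\bigl[\,|a_0(\hat\Phi,\hat\Phi')|\,\bigr]$ thus has norm $\lesssim\vartheta^{\eps|n'-n|}$; for $n>n'$ we transpose $A$. Hence this matrix is bounded.

\step{3} Let $w=\sum_{n'\ge n}\sum_{\Phi'\in\GG_{n'}}c_{\Phi'}\hat\Phi'$. By (a) and \eqref{eq:energy}, $\|w\|_0\lesssim\vartheta^n|c|$. Step 2, with $A$ equal to cut-off functions times the identity, then shows $\|w\|_k\lesssim|c|$. Interpolation gives $\|w\|_{k-\eta}\lesssim\vartheta^{n\eta/k}|c|$. Consequently $|a_1(\hat\Phi,w)|\lesssim\vartheta^{n\eta/k}|c|$ for $\Phi\in\GG_n$.

So the rows of the block $\GG_n\times\bigcup_{n'\ge n}\GG_{n'}$ of $\bigl[\,|a_1(\hat\Phi,\hat\Phi')|\,\bigr]$ have norm $\lesssim\vartheta^{n\eta/k}$. Its columns have boundedly many nonzero entries, because $a_1=a-a_0$ is local. By the observation in Step 2, the norms of these blocks are summable over $n$. The same holds with the arguments of $a_1$ interchanged.
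\end{proof}

\begin{remark}\label{r:levels}
By \eqref{eq:hprop}, the hypotheses hold with $\vartheta=\theta$ if $\GG_n$ is the basis of $X_n$, on a surface or on a swept solid. Thus $C_1\lesssim1$ for the V-cycle in both cases.
\end{remark}

\section{Optimality of multigrid and subdivision eigenvalues}\label{sec:main}

We treat surfaces in subsection~\ref{sec:surf} and extraordinary edges in subsection~\ref{sec:edge}. Subsections~\ref{sec:rate} and~\ref{sec:cure} concern swept solids, and subsection~\ref{sec:hex} concerns general hexahedral meshes.

\subsection{Surfaces}\label{sec:surf}

\begin{theorem}\label{t:surface}
Let the scheme be standard, let $k\in\{1,2\}$, and let $a$ be admissible on the closed surface $M$. Then the V-cycle is optimal.
\end{theorem}

\begin{proof}
We have $\|\phi_{j\alpha}\|_a^2\asymp h_{j\alpha}^{2-2k}$. By Proposition~\ref{p:decomp}, the representation \eqref{eq:telescope} has cost $\lesssim\|u\|_a^2$. The claim follows from Lemma~\ref{l:abstract}(i) and Remarks~\ref{r:coarse} and~\ref{r:levels}.
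\end{proof}

\subsection{A lower bound at extraordinary edges}\label{sec:edge}

The next result uses only a small piece of one edge. Let $X_j$ be nested spaces of functions on a three-dimensional domain, each with a finite family of generators, and let $a$ be an inner product on them. We say that they \emph{contain an edge with eigenvalue} $\lambda$ if the domain has an open subset $U\times I$ with the following properties. The set $I$ is an interval, and $U$ is a neighbourhood of the apex of a cone that carries a standard scheme with subdominant eigenvalue $\lambda$. For large $j$, the generators of level $j$ whose supports meet $U\times I$ are the corresponding products $\phi_{j\alpha}\otimes b_{jm}$. Finally, $\|u\|_a\asymp\|u\|_k$ in the chart $(\psi,z)$ for $u$ supported in $U\times I$.

\begin{theorem}\label{t:lower}
Let the spaces $X_j$ contain an edge with eigenvalue $\lambda$. Consider any method that relaxes each generator of level $J$ at most $\nu$ times, and otherwise relaxes only functions of $X_{J-1}$, in any number and order. Then
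\[
\kappa\gtrsim\nu^{-1}\,4^{k\gamma(\lambda)J},
\]
with $\gamma(\lambda)$ from \eqref{eq:gamma} and a constant independent of $\nu$ and of the method.
\end{theorem}

\begin{proof}
Since $\kappa\ge1$, we may assume that $J$ is large and $\lambda\ne1/2$. For $u\in X_J$ let $c_{\beta m}(u)$ be the coefficient of $\phi_{J\beta}\otimes b_{Jm}$. By (S2) it is well defined for the indices used below, which lie well inside $U\times I$. In each of the two cases we apply Lemma~\ref{l:abstract}(ii) with a functional $\ell$ that vanishes on $X_{J-1}$. Only the generators of level $J$ then contribute to $\Sigma=\sum_n\ell(\hat\Phi_n)^2$.

\smallskip\noindent\emph{Case 1: $\lambda>1/2$.} A large ball about the apex of the cone contains about four times as many vertices of level $1$ as there are vertices of level $0$ that influence them. Hence there is a finitely supported row vector $(x_\beta)\ne0$ with $xS_1=0$. We move it to level $J$ by dilation and normalize one entry to $x_\alpha=1$. On its support, $h_{J\beta}\asymp h:=\lambda^J\ge2^{-J}$.

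Let $w$ be a B-spline of a fixed level supported in $I$. Its coefficients on level $J$ satisfy $\sum_mw_m^2\asymp2^J$. Put
\[
v=\phi_{J\alpha}\otimes w,\qquad\ell(u)=\sum_{\beta,m}x_\beta\,w_m\,c_{\beta m}(u).
\]
Then $\ell$ vanishes on $X_{J-1}$ and $\ell(v)\asymp2^J$. By \eqref{eq:energy},
\[
\|v\|_a^2\asymp h^{2-2k},\qquad\Sigma\lesssim\frac{\nu\,2^J}{h^2\,2^{-J}\,4^{kJ}} .
\]
Therefore $\nu\kappa\gtrsim(2^Jh)^{2k}=4^{k(1-\omega)J}$.

\smallskip\noindent\emph{Case 2: $\lambda<1/2$.} Let $i=\lceil J/\omega\rceil\le J$, and choose a non-central $\alpha\in I_i$ at distance $\asymp2^{-i}$ from the apex. Then $h:=h_{i\alpha}\asymp\lambda^i\asymp2^{-J}$. Write $\phi_{i\alpha}=\sum_\beta g_\beta\phi_{J\beta}$ and $G=\sum_\beta g_\beta^2$. If $g_\beta\ne0$, then $h_{J\beta}\asymp h':=2^{i-J}h$. From $h^2\asymp\|\phi_{i\alpha}\|_0^2\lesssim Gh'^2$ we get $G\gtrsim(h/h')^2$.

Choose an odd $m$ with $2^{-J}m$ near the midpoint of $I$, and put
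\[
v=\phi_{i\alpha}\otimes b_{Jm},\qquad
\ell=\sum_\beta g_\beta\,\bigl(c_{\beta,m-2}-4c_{\beta,m-1}+6c_{\beta m}-4c_{\beta,m+1}+c_{\beta,m+2}\bigr).
\]
A fourth difference centered at an odd index annihilates every sequence produced by the mask $\frac18(1,4,6,4,1)$. So $\ell$ vanishes on $X_{J-1}$. Moreover,
\[
\ell(v)=6G,\qquad\|v\|_a^2\asymp h^{2-2k}2^{-J},\qquad\Sigma\lesssim\frac{\nu\,G}{h'^{\,2-2k}\,2^{-J}} .
\]
Therefore $\nu\kappa\gtrsim G\,(h'/h)^{2-2k}\gtrsim4^{k(J-i)}\asymp4^{k(1-1/\omega)J}$.
\end{proof}

\begin{remark}\label{r:line}
The theorem covers the two-grid method, the W-cycle, and any number of consecutive cycles. In particular, $\|T\|_a\le1/2$ requires $\nu\gtrsim4^{k\gamma(\lambda)J}$ sweeps on the finest grid.

On a swept solid with $\lambda<1/2$, the bound persists if the lines parallel to the edge are solved exactly. Indeed, $\|\phi_{J\beta}\otimes w\|_a^2\gtrsim h_{J\beta}^{2-2k}\|w\|_{L^2}^2$. So an $a$-orthogonal basis of $\phi_{J\beta}\otimes W_J$ contributes $\lesssim g_\beta^2/(h'^{\,2-2k}2^{-J})$ to $\Sigma$, as before.
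\end{remark}

\subsection{The exact rate on swept solids}\label{sec:rate}

Since $\|\sum_mw_mb_{lm}\|_{L^2}^2\asymp2^{-l}\sum_mw_m^2$, it follows from \eqref{eq:energy} that, for $w\in W_l$, the expansion of $\phi_{i\alpha}\otimes w$ in the basis of $X_{il}$ has cost
\begin{equation}\label{eq:cost}
\asymp\|w\|_{L^2}^2\,h_{i\alpha}^2\bigl(h_{i\alpha}^{-2k}+4^{kl}\bigr).
\end{equation}
Both of our upper bounds for solids start from the following decomposition. We put $W_{-1}=\{0\}$.

\begin{lemma}\label{l:tensor}
Every $v\in X_J$ can be written as $v=\sum_{i,l=0}^J\sum_\alpha\phi_{i\alpha}\otimes c^l_{i\alpha}$, where $c^l_{i\alpha}\in W_l$ is $L^2$-orthogonal to $W_{l-1}$, where $c^l_{i\alpha}=0$ if $i<J$ and $h_{i\alpha}>2^{-l}$, and where
\begin{equation}\label{eq:tensor}
\sum_{i,l,\alpha}\|c^l_{i\alpha}\|_{L^2}^2\,h_{i\alpha}^2\bigl(h_{i\alpha}^{-2k}+4^{kl}\bigr)\lesssim\|v\|_a^2 .
\end{equation}
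\end{lemma}

\begin{proof}
Let $v_l$ be the $L^2$-orthogonal projection of $v$, in the variable $z$, onto $W_l\cap W_{l-1}^\perp$. By orthogonality,
\[
\sum_l\int_Z\|v_l(\cdot,z)\|^2_{H^k(M)}\,dz=\int_Z\|v(\cdot,z)\|^2_{H^k(M)}\,dz\lesssim\|v\|_a^2 .
\]
We also have the classical estimate $\sum_l4^{kl}\|v_l\|_0^2\lesssim\|v\|_a^2$. It follows from Lemma~\ref{l:flat} in one dimension, because $W_l$ contains $\Pi_3$ and has local dual functionals. Now apply Proposition~\ref{p:trunc} with $s=2^{-l}$ to $v_l(\cdot,z)$ and integrate over $z$. By linearity, the coefficients lie in $W_l\cap W_{l-1}^\perp$ as functions of $z$.
\end{proof}

\begin{theorem}\label{t:rate}
Let the scheme be standard and let $a$ be admissible on $M\times Z$. Put $\gamma=\max_{e\in\EV}\gamma(\lambda_e)$, with $\gamma=0$ if $\EV$ is empty. If $k=1$, or if $k=2$ and all $\lambda_e>1/4$, then
\[
\kappa_J\asymp4^{k\gamma J}.
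\]
For $k=1,2$, and without restriction on the eigenvalues, the V-cycle is optimal if and only if $\lambda_e=1/2$ for all $e\in\EV$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{t:lower} and needs no restriction, so the second claim follows from the first. By Remark~\ref{r:levels} it remains to show $C_0\lesssim4^{k\gamma J}$. Note that $\gamma=\max\{1-\omega_-,1-1/\omega_+\}$. We expand the term $\phi_{i\alpha}\otimes c^l_{i\alpha}$ of Lemma~\ref{l:tensor} on level $\max\{i,l\}$.

\step{1} For the terms with $l\le i$, let $w=\sum_{l\le i}c^l_{i\alpha}\in W_i$. By \eqref{eq:cost} and orthogonality, the cost of $\phi_{i\alpha}\otimes w$ on level $i$ is
\[
\lesssim\bigl(1+(2^ih_{i\alpha})^{2k}\bigr)\sum_{l\le i}\|c^l_{i\alpha}\|_{L^2}^2\,h_{i\alpha}^{2-2k}.
\]
By \eqref{eq:hprop} the first factor is $\lesssim4^{k(1-\omega_-)J}$. Hence \eqref{eq:tensor} gives the required bound.

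\step{2} For $i<l$ we first show that
\begin{equation}\label{eq:count}
\sum_{\beta\in I_l,\ \dist(\beta,\alpha)\le2R2^{-i}}h_{l\beta}^{2-2k}\lesssim4^{k(l-i)}h_{i\alpha}^{2-2k}.
\end{equation}
There are $\lesssim4^{l-i}$ terms, which settles $k=1$. It also settles non-central $\alpha$, for which $h_{l\beta}\asymp2^{i-l}h_{i\alpha}$. If $k=2$ and $\alpha$ is central at $e$, the sum is
\[
\lesssim16^l\int_0^{C2^{-i}}(2^{-l}+r)^{2-2\omega_e}\,r\,dr\lesssim16^l\,2^{-i(4-2\omega_e)}\asymp16^{l-i}h_{i\alpha}^{-2}.
\]
Here we used $\omega_e<2$, that is, $\lambda_e>1/4$.

\step{3} Fix $l$ and put $u_i=\sum_\alpha\phi_{i\alpha}\otimes c^l_{i\alpha}$ for $i<l$. Then
\[
u_i=\sum_\beta\phi_{l\beta}\otimes w_\beta,\qquad w_\beta=\sum_\alpha q_{l\beta}(\phi_{i\alpha})\,c^l_{i\alpha}.
\]
The numbers $q_{l\beta}(\phi_{i\alpha})$ are bounded and vanish for $\dist(\beta,\alpha)>2R2^{-i}$. Since $i<J$, only those $\alpha$ with $h_{i\alpha}\le2^{-l}$ occur. So $w_\beta\ne0$ implies $h_{l\beta}\lesssim2^{-l}$. By \eqref{eq:cost} and \eqref{eq:count}, the cost of $u_i$ on level $l$ is
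\[
\lesssim4^{k(l-i)}\sum_\alpha\|c^l_{i\alpha}\|_{L^2}^2\,h_{i\alpha}^{2-2k}.
\]
By \eqref{eq:hprop}, $h_{i\alpha}\le2^{-l}$ also forces $l-i\le(1-1/\omega_+)\,l+C$. The square root of the cost is a norm on $X_l$. By the triangle and Cauchy--Schwarz inequalities, the cost of $\sum_{i<l}u_i$ is therefore
\[
\lesssim4^{k(1-1/\omega_+)l}\sum_{i,\alpha}\|c^l_{i\alpha}\|_{L^2}^2\,h_{i\alpha}^{2-2k}.
\]
We sum over $l$ and use \eqref{eq:tensor}.
\end{proof}

\subsection{An optimal cycle on swept solids}\label{sec:cure}

We now subdivide the surface and the interval separately, and relax each $\phi_{i\alpha}$ together with B-splines of matching width. Let $l(i,\alpha)$ be the largest $l\in\{0,\dots,J\}$ with $2^{-l}\ge h_{i\alpha}$. We call $\phi_{i\alpha}\otimes b_{lm}$ \emph{selected} if
\begin{equation}\label{eq:select}
l=l(i,\alpha),\qquad\text{or}\qquad i=J\ \text{ and }\ l(i,\alpha)<l\le J .
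\end{equation}
The \emph{matched cycle} runs through $l=J,\dots,0$ and, for each $l$, through $i=J,\dots,0$. On the grid $(i,l)$ it relaxes the selected basis functions of $X_{il}$ once.

In matrix terms, this is a V-cycle over the spaces $X_{Jl}$ whose grid transfer operator is B-spline subdivision in $z$. Its smoother on $X_{Jl}$ is a V-cycle over the spaces $X_{il}$, with grid transfer operators $S_i\otimes I$ and with Gauss--Seidel sweeps restricted to the selected unknowns.

\begin{theorem}\label{t:cure}
Let the scheme be standard, let $k\in\{1,2\}$, and let $a$ be admissible on $M\times Z$. Then the matched cycle is optimal, for all values of the subdominant eigenvalues.
\end{theorem}

\begin{proof}
Each grid is visited once, and its Galerkin matrix has rows of bounded length. The work is therefore $\lesssim\sum_{i,l\le J}4^i2^l\lesssim\dim X_J$. We bound the two constants of Lemma~\ref{l:abstract}(i).

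\step{1} Decompose $v$ by Lemma~\ref{l:tensor}. The function $w=\sum_{l\le l(i,\alpha)}c^l_{i\alpha}$ lies in $W_{l(i,\alpha)}$, so $\phi_{i\alpha}\otimes w$ is a combination of selected functions. Since $2^{l(i,\alpha)}\le1/h_{i\alpha}$, its cost is $\lesssim\sum_l\|c^l_{i\alpha}\|_{L^2}^2h_{i\alpha}^{2-2k}$, by \eqref{eq:cost} and orthogonality.

A term with $l>l(i,\alpha)$ has $h_{i\alpha}>2^{-l}$, so it vanishes unless $i=J$. In that case it is a combination of selected functions of $X_{Jl}$, and its cost is comparable to the corresponding term of \eqref{eq:tensor}. Hence $C_0\lesssim1$.

\step{2} Let $\GG_n$ consist of the selected functions with $2^{-n-1}<t\le2^{-n}$. We check the hypotheses of Proposition~\ref{p:gram} with $\vartheta=1/2$. By \eqref{eq:select}, each $\Phi\in\GG_n$ satisfies
\[
s\asymp\max\{2^{-n},2^{-J}\},\qquad\text{and}\qquad h\asymp2^{-n}\ \text{ or }\ i=J .
\]
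This gives (a). Let the boxes of $\Phi\in\GG_n$ and $\Phi'\in\GG_{n'}$ meet, with $n\le n'$. Clearly $s'\lesssim s$ and $t'\lesssim2^{n-n'}t$. If $h'\asymp2^{-n'}$, then $h'\lesssim t\le h$. Otherwise $i'=J\ge i$, and $h'\lesssim h$ by \eqref{eq:hprop}. This gives (c).

By \eqref{eq:hprop}, $h'\lesssim h$ implies $i\le i'+C$. Hence $\dist(\alpha,\alpha')\lesssim2^{-i}$ and $h\asymp h_i(\alpha')$. So either $i=J$ or $h_i(\alpha')\asymp2^{-n}$. For given $\Phi'$ and $n$, this leaves boundedly many $i$, and then boundedly many $\alpha$. The relations for $s$ leave boundedly many $l$ and $m$. This gives (b), and so $C_1\lesssim1$.
\end{proof}

\subsection{Arbitrary hexahedral meshes}\label{sec:hex}

Let $k=1$, and let $K_0$ be a mesh of unit cubes on a closed three-dimensional manifold, for instance a periodic domain. A vertex is \emph{singular} if the mesh near it is not the product of a two-dimensional cone and a line. Near such a vertex the mesh is part of a cone of octants.

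\begin{definition}\label{d:tri}
A trivariate scheme is \emph{standard} if it satisfies (S1), (S2) and the following conditions.
\begin{itemize}
\item[(T1)] At distance more than $C2^{-j}$ from the singular vertices, the basis functions of level $j$ are products of those of a standard quadrilateral scheme with cubic B-splines. Away from the extraordinary edges they are tricubic B-splines.
\item[(T2)] At each singular vertex, the local subdivision matrix has the simple eigenvalue $1$ and eigenvalues $1>\lambda_1\ge\lambda_2\ge\lambda_3>0$ with three independent eigenvectors. All remaining eigenvalues have modulus less than $\lambda_3$. The associated characteristic map $\Psi$ is a homeomorphism of the cone onto $\RR^3$. Off the apex, its Jacobian is nonsingular in the flat charts and in the edge charts $(\psi,z)$.
\end{itemize}
\end{definition}

Condition (T2) is the trivariate counterpart of (S4). It is an assumption here; we do not verify it for particular schemes. By Lemma~\ref{l:local} and the embedding $W^{3,p}(\RR^2)\subset C^{1,2-2/p}$, the flat charts, the edge charts and the maps $\Psi$ form a $C^{1,\eps}$ atlas for some $\eps>0$. Admissible forms and the V-cycle are defined as in Section~\ref{sec:background}.

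We first show that an optimal V-cycle tolerates only bounded anisotropy. This does not use Definition~\ref{d:tri}.

\begin{proposition}\label{p:distortion}
Suppose that, in a neighbourhood of a point $x_0$, the basis functions of all sufficiently fine levels are tricubic B-splines. Suppose also that
\[
C_*^{-1}\int A\nabla u\cdot\nabla u\le\|u\|_a^2\le C_*\int A\nabla u\cdot\nabla u
\]
in flat coordinates for all $u$ supported there, with a constant symmetric positive definite matrix $A$. Then $\liminf_J\kappa_J\ge c\,\cond(A)/(\nu C_*^2)$ with an absolute constant $c>0$.
\end{proposition}

\begin{proof}
Let $a_-$ and $a_+$ be the extreme eigenvalues of $A$. For a smooth $v$ supported in a small ball about $x_0$, put $\ell(u)=\int\nabla v\cdot\nabla u$.

From some fixed level on, the basis functions $\Phi$ with $\ell(\Phi)\ne0$ are B-splines supported in the neighbourhood. By their symmetry, $\|\Phi\|_a^2\ge a_+\|\nabla\Phi\|_0^2/(3C_*)$. The Gram matrix of the fields $\nabla\Phi/\|\nabla\Phi\|_0$ is bounded by an absolute constant; this is Steps 1 and 2 of Proposition~\ref{p:gram} on the regular mesh. So these levels contribute at most $C\nu C_*\|\nabla v\|_0^2/a_+$ to $\sum\ell(\hat\Phi_n)^2$. Each of the finitely many coarser functions contributes at most $\|\nabla v\|_0^2\,\|\nabla\hat\Phi\|^2_{L^2(\supp v)}$. We fix the ball so small that their total is below the previous bound.

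Now take $v(x)=\zeta(x)\sin(N\xi\cdot x)$, where $\zeta$ is a cut-off function and $\xi$ is an eigenvector for $a_-$. For large $N$ we have $\int A\nabla v\cdot\nabla v\le2a_-\|\nabla v\|_0^2$. The function $v$ is the $H^1$ limit of splines $v_J\in X_J$ supported in the neighbourhood. We apply Lemma~\ref{l:abstract}(ii) to $v_J$ and let $J\to\infty$.
\end{proof}

\begin{theorem}\label{t:hex}
Let the trivariate scheme be standard and let $a$ be admissible with $k=1$. The V-cycle is optimal if and only if
\begin{enumerate}
\item[(i)] $\lambda=1/2$ on every extraordinary edge, and
\item[(ii)] $\lambda_1=\lambda_2=\lambda_3$ at every singular vertex.
\end{enumerate}
\end{theorem}

\begin{proof}
The first step proves necessity. The other three carry the estimates of Section~\ref{sec:bases} over to the present setting.

\step{1} Condition (i) is necessary by Theorem~\ref{t:lower}. Let $x$ be an interior point of an octant at a singular vertex, and let $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$. From $\Psi(x/2)=\Lambda\Psi(x)$ we get
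\[
F_n:=D\Psi(2^{-n}x)=2^n\Lambda^nD\Psi(x).
\]
For functions with small support, $\|u\|_a^2$ is comparable to the Dirichlet integral in the chart $\Psi$. Hence Proposition~\ref{p:distortion} applies at $2^{-n}x$ with $A=|\det F_n|\,F_n^{-1}F_n^{-T}$ and with $C_*$ independent of $n$. Since $\cond(A)\gtrsim(\lambda_1/\lambda_3)^{2n}$, optimality implies (ii).

\step{2} Assume (i) and (ii). Let $\EV$ now denote the singular vertices, and define $h_j$ by \eqref{eq:h} with the common eigenvalue $\lambda$ at each of them. Then \eqref{eq:hprop} holds. We claim that Lemma~\ref{l:local}(i) holds with balls in place of disks. We also claim that, for some $\eps>0$, the basis functions and suitable dual functionals satisfy
\begin{equation}\label{eq:3d}
\|\nabla\Phi_{j\alpha}\|_{L^\infty}\lesssim h^{-1},\qquad
|\nabla\Phi_{j\alpha}|_{C^\eps}\lesssim h^{-1-\eps},\qquad
|q_{j\alpha}(u)|\lesssim h^{-3/2}\|u\|_{L^2(B)},
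\end{equation}
with $h=h_{j\alpha}$ and $B$ as in Lemma~\ref{l:local}(ii).

By (i), the maps $\psi$ are homogeneous of degree one, hence bi-Lipschitz. For non-central $\alpha$, (T1) and Lemma~\ref{l:local} therefore give the claim in the flat charts and the edge charts, with $2^{-j}$ in place of $h$. Near the shell $Y$ the map $\Psi$ is a $C^{1,\eps}$ diffeomorphism, and $\Psi(x)=\lambda^n\Psi(2^nx)$. This transfers the claim to the chart $\Psi$, with $h\asymp\lambda^n2^{n-j}$.

For central $\alpha$ there are finitely many cases up to dilation. As in Step 2 of Lemma~\ref{l:local}, a basis function is the sum of an affine function of $\Psi$ and a remainder. On $\lambda^n\Psi(Y)$ the gradient of the remainder is $O(\mu^n\lambda^{-n})$ and has H\"older constant $O(\mu^n\lambda^{-(1+\eps)n})$. It is therefore H\"older continuous near the origin once $\mu\le\lambda^{1+\eps}$. This proves the claim. It follows that $\|\Phi_{j\alpha}\|_0^2\asymp h^3$ and $\|\Phi_{j\alpha}\|_a^2\asymp h$.

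\step{3} The cost of \eqref{eq:telescope} is $\asymp\sum h_{j\alpha}d_{j\alpha}^2$. By \eqref{eq:3d}, $h_{j\alpha}d_{j\alpha}^2\lesssim\eps_{j\alpha}$ for $j\ge1$, with $\eps_{j\alpha}$ as in the proof of Proposition~\ref{p:decomp}. Near a non-central vertex, $X_{j-1}$ contains the affine functions of the flat chart or of the edge chart. This is all that Lemma~\ref{l:flat} requires for $k=1$.

So Step 1 of that proof applies in these charts. The $n$-th shell contributes $\lesssim\lambda^n\|u_n\|_{H^1(Y')}^2\lesssim\int_{\lambda^n\mathcal A}|\nabla\tilde u|^2$. Step 2 of that proof is unchanged, because $W^{1,6/5}\subset L^2$ and $|y|^{-1/2}\in L^3$ also hold on the unit ball of $\RR^3$. Hence $C_0\lesssim1$.

\step{4} Let $\Phi$ and $\Phi'$ have levels $n\le n'$ and intersecting supports. By \eqref{eq:3d}, with $\eps$ at most the H\"older exponent of $A$, the oscillation of $A\nabla\Phi$ on $\supp\Phi'$ is $\lesssim h^{-1}(h'/h)^\eps$. The field $\nabla\Phi'$ has mean zero and $L^1$ norm $\lesssim h'^2$. Thus
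\[
a_0(\Phi,\hat\Phi')^2\lesssim h^{-2}(h'/h)^{2\eps}h'^3 .
\]
Comparing volumes shows that $\sum_{\Phi'}h'^3\lesssim h^3$ on each level $n'$. This gives \eqref{eq:row} with $\vartheta=\theta$. Steps 2 and 3 of Proposition~\ref{p:gram} use only \eqref{eq:row}, hypothesis (b) and $\|\hat\Phi\|_0\lesssim\vartheta^n$. Hence $C_1\lesssim1$, and Lemma~\ref{l:abstract}(i) completes the proof.
\end{proof}

\section{Grid transfer operators from Catmull--Clark and Loop subdivision}\label{sec:examples}

We check Definition~\ref{d:standard} for the two most common schemes, give examples of admissible forms, and evaluate the exponents.

\begin{proposition}\label{p:ccloop}
The schemes of Catmull--Clark and of Loop are standard. At a vertex of valence $n\ge3$, their subdominant eigenvalues are
\[
\lambda_n^{\rm CC}=\frac1{16}\Bigl(5+\cos\frac{2\pi}n+\cos\frac\pi n\sqrt{18+2\cos\frac{2\pi}n}\,\Bigr),\qquad
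\lambda_n^{\rm L}=\frac38+\frac14\cos\frac{2\pi}n .
\]
\end{proposition}

\begin{proof}
Property (S1) is immediate from the rules. On regular meshes the schemes produce bicubic splines and quartic three-direction box splines. These are piecewise polynomials of class $C^2$ and contain $\Pi_3$, which gives (S3). The spectral conditions in (S4), the formulas for the eigenvalues, and the regularity and injectivity of the characteristic maps for all $n\ge3$ are proved in \cite{PR} and \cite{Uml}, respectively.

For (S2), consider a face without extraordinary vertex. On this face the limit function is the regular polynomial patch whose $16$, respectively $12$, coefficients are the control values on the faces that touch it. The B-splines and the box splines are linearly independent on a single face \cite{BHR}, so the patch determines these values. Every vertex of a cone, including the apex, occurs among the control vertices of such a face.
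\end{proof}

\begin{example}\label{ex:forms}
Let $\mathbf x\in V_0^3$ have rank two in every chart, so that it parametrizes a subdivision surface $\Gamma$. By Lemma~\ref{l:local}, $\mathbf x\in W^{3,p}\subset W^{2,q}$ with $q=2p/(2-p)>2$. The metric $(g_{ab})$ is H\"older continuous, and so $\int_\Gamma(\nabla_\Gamma u\cdot\nabla_\Gamma v+uv)$ is admissible with $k=1$.

In a chart, $\Delta_\Gamma u=\sum g^{ab}\partial_a\partial_bu+\mathbf f\cdot\nabla u$ with $\mathbf f\in L^q$. By the inequalities of H\"older and Sobolev, $\|\mathbf f\cdot\nabla u\|_0\lesssim\|u\|_{2-\eta}$ with $\eta=1-2/q$. Together with the elliptic $H^2$ estimate for continuous coefficients, this shows that $\int_\Gamma(\Delta_\Gamma u\,\Delta_\Gamma v+uv)$ is admissible with $k=2$.

The same bounds apply to a thick shell in $\RR^3$ parametrized by $\mathbf x\in(V_0\otimes W_0)^3$ with nonsingular Jacobian. There the forms $\int(\nabla u\cdot\nabla v+uv)$ and $\int(D^2u:D^2v+uv)$ are admissible.
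\end{example}

Both sequences in Proposition~\ref{p:ccloop} increase strictly, and they equal $1/2$ only at the regular valence. All terms exceed $1/4$, except for $\lambda_3^{\rm L}=1/4$. Theorems~\ref{t:surface}, \ref{t:lower}, \ref{t:rate} and~\ref{t:cure} now give the following.

\begin{corollary}
For Catmull--Clark and Loop subdivision, and for the forms of Example~\ref{ex:forms}, the V-cycle is optimal on every closed surface. On a swept solid it is optimal if and only if the mesh has no extraordinary edge. If there is such an edge, even the contraction number of the two-grid method tends to one, whereas the matched cycle is optimal.
\end{corollary}

Table~\ref{tab:rates} evaluates \eqref{eq:gamma}. A swept solid has $N\asymp8^J$ unknowns, so $\kappa_J\asymp N^{2k\gamma/3}$ for these valences. For Catmull--Clark subdivision, an edge of valence three is worse than an edge of valence five or six.

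\begin{table}[ht]
\centering
\begin{tabular}{lcccc@{\qquad}cccc}
\toprule
&\multicolumn{4}{c@{\qquad}}{Catmull--Clark}&\multicolumn{4}{c}{Loop}\\
valence & 3 & 5 & 6 & 8 & 4 & 5 & 7 & 8\\
\midrule
$\lambda$ & 0.410 & 0.550 & 0.580 & 0.611 & 0.375 & 0.452 & 0.531 & 0.552\\
$\gamma$ & 0.222 & 0.137 & 0.213 & 0.290 & 0.293 & 0.126 & 0.086 & 0.142\\
$4^{\gamma}$ $(k=1)$ & 1.36 & 1.21 & 1.34 & 1.49 & 1.50 & 1.19 & 1.13 & 1.22\\
$16^{\gamma}$ $(k=2)$ & 1.85 & 1.46 & 1.81 & 2.23 & 2.26 & 1.42 & 1.27 & 1.48\\
\bottomrule
\end{tabular}
\caption{Exponents, and bases of the exponential growth of $\kappa_J$, on swept solids.}
\label{tab:rates}
\end{table}

\section{Conclusions}\label{sec:concl}

For standard schemes on unstructured meshes, the subdominant eigenvalues decide whether subdivision is a good grid transfer operator. They impose no condition on closed surfaces. Along an extraordinary edge of a solid, every value other than $1/2$ makes the number of cycles grow like a power of the number of unknowns. A scheme that is meant for the usual V-cycle with point smoothing must therefore have $\lambda=1/2$ on its edges. On swept solids one can instead keep the scheme and use the matched cycle.

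Two questions remain open. We have not found the exact rate at a singular vertex with unequal eigenvalues, where the directions of anisotropy need not follow the mesh. Nor do we know an optimal cycle for general hexahedral meshes when the conditions of Theorem~\ref{t:hex} fail.

\end{document}
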